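# Prior Knowledge and the Limits of Block Gradient Learning in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass learning of a linear function from standard Gaussian inputs and Gaussian label noise is studied. The algorithms keep their weights in a compact convex set and see the data only through the loss and gradient of successive blocks of examples. To every prior on weight space we attach a link function and a natural gradient algorithm, and we determine its learning curve.

Two optimality results are proved. First, no block gradient algorithm improves on this curve, except on a set of targets of exponentially small prior probability. Second, for every block gradient algorithm there is a prior whose algorithm does as well at *every* target. Both hold up to factors $1+O(\epsilon)$ in the number of examples $n$ and in the mean squared prediction error. They require a block size between $CL/\epsilon^4$ and $\epsilon^2n/(CL)$, where $L$ is logarithmic in $n$ and in the signal-to-noise ratio. The prior is arbitrary and the bounds do not involve the dimension. No computational efficiency is claimed for general priors.

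**Keywords:** Gradient descent, prior knowledge, natural gradient, link functions, complete class theorem, learning curves

## 1. Introduction

Gradient algorithms for learning linear functions differ in the targets they learn quickly. The exponentiated gradient (EG) algorithm of Kivinen and Warmuth (1997) favours sparse targets, whereas the LMS algorithm treats all directions alike. Mahony and Williamson (2001) proposed that such preferences are prior distributions. They encoded a prior in a Riemannian metric, called a preferential structure, and followed the natural gradient (Amari, 1998). Their comparison of algorithms was local, concerned a single step, and was restricted to product priors.

That proposal contains two general claims. One is that a prior determines a best gradient algorithm. The other is that whatever a gradient algorithm achieves can be explained by a prior. In this paper both are proved, up to factors close to one, for Gaussian data and one-pass algorithms whose gradients are averaged over blocks of at least logarithmic size. The competing algorithms may use unlimited memory and computation. Under the assumptions of Section 2 the results are as follows.

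* **The optimal learning curve** (Theorem 10). For any prior, the best attainable error at a target is given by an explicit formula involving a Gaussian channel. One algorithm attains it and no algorithm beats it, outside sets of targets of exponentially small prior probability.
* **A complete class theorem** (Theorem 12). Given any block gradient algorithm, or exponentially many of them, there is one prior whose algorithm matches the best of them at every target.
* **Two examples per nat** (Theorem 13). At every target, once the number of examples exceeds about twice the negative log prior mass of a ball around it, the error is of the order of the squared radius plus the noise variance. The constant two is sharp.

The closest earlier work concerns priors with independent coordinates in a high-dimensional limit. Building on Bayesian online learning (Opper, 1998), Rossi et al. (2015) derived a mean-field learning curve, and Manoel et al. (2017) analysed message passing on successive batches. Celentano et al. (2020) identified the best first order method that makes a fixed number of passes over all the data. Jalal et al. (2021) treated arbitrary priors, but for offline posterior sampling and without sharp constants.

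Other optimality results have a different form. Mirror descent is nearly optimal in the worst case over convex classes (Srebro et al., 2011) and is optimal for a risk-sensitive criterion (Azizan and Hassibi, 2019). Lower bounds under memory constraints are known for particular target classes (Steinhardt and Duchi, 2015; Sharan et al., 2019; OpenAI, 2026). The classical complete class theorem (Wald, 1950) would lead here to Bayes-optimal sequential designs, which are defined by a dynamic program over the whole history. The present results concern an explicit recursion with $O(N)$ stored numbers in dimension $N$. They are non-asymptotic and compare algorithms target by target.

Section 2 states the problem, and Section 3 defines the algorithm and its learning curve. Section 4 relates any gradient algorithm to a Gaussian channel, which is analysed in Section 5. The three main theorems are proved in Sections 6, 7 and 8, and Section 9 gives examples. The standard results used are stated in Appendix A.

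## 2. Problem Formulation

In this section the data model, the class of algorithms and the standing assumptions are fixed.

Let $W\subset\mathbb R^N$ be compact and convex, and let $u\in W$ be the unknown target. Examples are independent and satisfy

$$y=\langle u,x\rangle+\eta,\qquad x\sim\mathcal N(0,I_N),\quad \eta\sim\mathcal N(0,\sigma^2), \tag{1}$$

with $\eta$ independent of $x$ and $\sigma>0$. A known nonsingular input covariance reduces to this case by a linear change of variables. The mean squared prediction error of $w$ is

$$\ell_u(w):=\|w-u\|^2+\sigma^2 .$$

With $\Lambda:=\log\big(1+(\operatorname{diam}W)^2/\sigma^2\big)$ one has

$$\sigma^2\le \ell_u(w)\le\sigma^2e^{\Lambda},\qquad u,w\in W. \tag{2}$$

The examples arrive in blocks of size $b$. Block $k=0,1,\dots$ has input matrix $X_k\in\mathbb R^{b\times N}$ and label vector $y_k$. At the current weight $w_k$ its residual, loss and gradient are

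$$r_k:=y_k-X_kw_k,\qquad \mathcal L_k:=\frac{\|r_k\|^2}{2b},\qquad \nabla\mathcal L_k:=-\frac1bX_k^Tr_k. \tag{3}$$

**Definition 1** *A* gradient algorithm *$\mathcal A$ with $K$ blocks chooses each $w_k\in W$ as a measurable function of a random seed $\omega$ and of $(\mathcal L_j,\nabla\mathcal L_j)_{j<k}$. After $K$ blocks, that is $Kb$ examples, it chooses an output $\hat w\in W$ in the same way. Its* risk *at $u$ is $R(\mathcal A,u):=E_u\,\ell_u(\hat w)$.*

The class contains the block forms of LMS, EG, mirror descent, natural gradient descent in any metric, and momentum and adaptive methods, as long as the weights are kept in $W$. It also contains block training of any parametrization $w=w(z)$, such as a deep linear network. The set $W$ may be very large, since only $\Lambda$ enters the bounds.

The question studied is: *which risk functions $u\mapsto R(\mathcal A,u)$ can gradient algorithms achieve, and which algorithms achieve the best of them?*

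Fix $\epsilon\in(0,1/4]$ and the block size $b$. For an integer $n\ge3$ put $L:=\Lambda+\log n$. We say that $n$ is *in range* if

$$\frac{C_0L}{\epsilon^4}\le b\le\frac{\epsilon^2n}{C_0L}, \tag{4}$$

where $C_0$ is a large absolute constant. Throughout the paper $n$ is in range.

The proofs use $\delta:=c_0\epsilon^2$, where $c_0$ is a small absolute constant, and the theorems use $c:=c_0^2/2$. The letters $C,C_1,C_2$ denote absolute constants that do not depend on $c_0$ or $C_0$. We choose $c_0$ first and $C_0$ afterwards. By (4) we may therefore assume that

$$\frac{L}{\delta^2b}\ \text{ is below any required absolute constant},\qquad bL\le\delta n. \tag{5}$$

In particular $b\le n$ and $\delta^2n/2=c\epsilon^4n\ge4L$.

## 3. The Preferential Structure of a Prior

In this section a link function, a learning algorithm and a learning curve are attached to an arbitrary probability distribution $\pi$ on $W$.

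### 3.1 The Link Function and the Algorithm

For $\theta\in\mathbb R^N$ and $t\ge0$ define

$$\pi_{\theta,t}(dw)\propto e^{\langle\theta,w\rangle-t\|w\|^2/2}\,\pi(dw),\qquad f_\pi(\theta,t):=\int w\,\pi_{\theta,t}(dw)\in W. \tag{6}$$

The map $f_\pi$ is the link function. Its Jacobian in $\theta$ is the covariance of $\pi_{\theta,t}$. The inverse of this covariance, taken on the affine span of the prior, is the Fisher metric $G$ of the family (6) in the mean co-ordinates. This metric plays the role of the preferential structure.

**Definition 2** *The* preferential algorithm *of $\pi$ starts from $t_0=0$, $\theta_0=0$ and $w_0=f_\pi(0,0)$. After block $k$ it sets*

$$s_k=\frac{b}{2\mathcal L_k},\qquad t_{k+1}=t_k+s_k,\qquad \theta_{t_{k+1}}=\theta_{t_k}+s_k\,(w_k-\nabla\mathcal L_k). \tag{7}$$

*It joins the two values of $\theta$ using a fresh standard Brownian bridge $\beta_k$ in $\mathbb R^N$,*

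$$\theta_{t_k+zs_k}=(1-z)\theta_{t_k}+z\theta_{t_{k+1}}+\sqrt{s_k}\,\beta_k(z),\qquad 0\le z\le1. \tag{8}$$

*With $m_t:=f_\pi(\theta_t,t)$, its next weight and its averaged weights are*

$$\boxed{\,w_{k+1}=\frac1{s_k}\int_{t_k}^{t_{k+1}}m_t\,dt\,},\qquad \bar w_{j,k}=\frac1{t_k-t_j}\int_{t_j}^{t_k}m_t\,dt. \tag{9}$$

*The algorithm $\mathcal P_{\pi,n}$ outputs $\bar w_{k_1,k_2}$, where*

$$k_1=\lfloor(1-\epsilon^2/8)n/b\rfloor,\qquad k_2=\lceil(1+\epsilon+\epsilon^2/8)n/b\rceil .$$

Thus $\mathcal P_{\pi,n}$ is a gradient algorithm using at most $(1+2\epsilon)n$ examples. The recursion involves neither $n$ nor $\sigma$. For a product prior, (9) consists of $N$ separate scalar computations per block.

**Remark 3** *Itô's formula gives $dm_t=G^{-1}(d\theta_t-m_t\,dt)$. If $G$ and $m_t\approx w_k$ are frozen during a block, the increment of $m_t$ is the natural gradient step $-s_kG^{-1}\nabla\mathcal L_k$. This interpretation is not used in the proofs. The structure differs from that of Mahony and Williamson (2001): the metric may depend on the scalar $t$, and it is not determined by its volume element.*

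*The family (6) is that of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). The update (7) is exponential weighting with a quadratic surrogate loss (van der Hoeven et al., 2018). Averaging posterior means as in (9) follows Barron (1987) and Juditsky et al. (2008).*

### 3.2 The Learning Curve

Consider the Gaussian channel $\theta_t=tu+B_t$, where $B$ is a standard Brownian motion, and again put $m_t=f_\pi(\theta_t,t)$. Define

$$T(t):=\int_0^t\ell_u(m_\tau)\,d\tau,\qquad H_u(t):=E\,T(t), \tag{10}$$

where the expectation is over $B$ with $u$ fixed. By (2), $H_u$ is a continuous increasing bijection of $[0,\infty)$.

We shall see that $H_u(t)$ is the number of examples needed to bring the clock $t_k$ to $t$. The error after $n$ examples is then the slope of $H_u$ at height $n$. Accordingly, define the *learning curve*

$$\boxed{\,\lambda_\pi(u,n):=\frac{\epsilon n}{H_u^{-1}((1+\epsilon)n)-H_u^{-1}(n)}\,}. \tag{11}$$

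This is the average of $E\,\ell_u(m_t)$ over the interval on which $n\le H_u(t)\le(1+\epsilon)n$. In particular $\lambda_\pi\ge\sigma^2$.

## 4. Gradient Algorithms and the Gaussian Channel

In this section it is shown that every gradient algorithm observes a Gaussian channel, up to a change of measure costing $O(L)$ nats per block. Viewing a gradient oracle as a channel is a familiar idea (Raginsky and Rakhlin, 2011). Here the noise level of the channel depends on the error of the learner.

To any gradient algorithm with $K$ blocks, attach step sizes and a path by (7) and (8). Its *record* is

$$\mathcal T:=\big(\omega,\ s_0,\dots,s_{K-1},\ (\theta_t)_{t\le t_K}\big).$$

For the preferential algorithm we take $\omega$ to be empty, since its random choices are contained in the path. The losses and gradients can be recovered successively from (7). Hence $w_k$ is a function of the record up to time $t_k$, and $\hat w$ is a function of the whole record.

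Let $P_u$ denote probability under (1). Define a reference law $Q_u$ under which the following are independent:

* the seed $\omega$, with its original law;
* the variables $\log s_k$, each uniform on $J:=[\log(b/2\sigma^2)-\Lambda,\ \log(2b/\sigma^2)]$;
* the path $\theta_t=tu+B_t$, $t\ge0$.

Under $Q_u$ the weights and the output are the same functions of the record as before. The step sizes now carry no information about $u$.

Call a record *calibrated* for $u$ if

$$(1-\delta)b\le s_k\,\ell_u(w_k)\le(1+\delta)b\qquad\text{for all }k<K. \tag{12}$$

**Lemma 4** *Consider a gradient algorithm with $K\le2n/b$ blocks and a target $u\in W$. There is an event $\mathcal G$, with $P_u(\mathcal G)\ge1-e^{-2L}$, on which the record is calibrated, and such that for every measurable set $S$ of records*

$$P_u(\mathcal G\cap\{\mathcal T\in S\})\le e^{C_1KL}\,Q_u(\mathcal T\in S). \tag{13}$$

**Proof** Condition on the record up to time $t_k$ and drop the index $k$. Put $v=u-w$ and $\ell=\ell_u(w)$. The residuals are independent $\mathcal N(0,\ell)$ variables. Hence $\chi^2:=\|r\|^2/\ell$ is chi-squared with $b$ degrees of freedom, and $s=b^2/(\ell\chi^2)$.

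Given $r$, the rows of $X$ are independent with laws $\mathcal N(vr^i/\ell,\ I-vv^T/\ell)$. Therefore, given $r$,

$$h:=\frac{X^Tr}{\|r\|}\sim\mathcal N\Big(\frac{\chi}{\sqrt\ell}\,v,\ I-\frac{vv^T}{\ell}\Big). \tag{14}$$

By (7), the increment of the path over the block is $sw+\sqrt s\,h$. Under $Q_u$, define $\chi$ and $h$ from $s$ and the increment by the same relations. Then, given $s$,

$$h\sim\mathcal N(\sqrt s\,v,\ I)=\mathcal N\Big(\frac{b}{\chi\sqrt\ell}\,v,\ I\Big). \tag{15}$$

The laws (14) and (15) differ only along $v$. In that direction their variances are $\sigma^2/\ell$ and $1$, and their means differ by at most $|\chi-b/\chi|$. Let $\zeta$ be the component of $h$ along $v$, standardized under (14). If $v=0$, use any fixed direction. The ratio of the density (14) to the density (15) is at most

$$e^{\Lambda/2}\exp\Big(\tfrac12\big(|\chi-b/\chi|+|\zeta|\big)^2\Big). \tag{16}$$

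Call the block good if $|\chi^2-b|\le2\sqrt{5bL}+10L$ and $\zeta^2\le10L$. Let $\mathcal G$ be the event that all blocks are good. By (A1) and $K\le n\le e^L$,

$$P_u(\mathcal G^c)\le4Ke^{-5L}\le e^{-2L}.$$

On a good block, $s\ell/b=b/\chi^2$ differs from $1$ by at most $C\sqrt{L/b}\le\delta$. This gives (12), and also $\log s\in J$. Moreover $(\chi-b/\chi)^2=(\chi^2-b)^2/\chi^2\le CL$, so (16) is at most $e^{CL}$.

Under $P_u$ the conditional density of $\log s$ is at most $(b/2e)^{b/2}/\Gamma(b/2)\le\sqrt b$, by Stirling's formula. Under $Q_u$ it equals $1/(\Lambda+\log4)$ on $J$. The ratio on $J$ is again at most $e^{CL}$.

Given its duration and endpoints, the path within the block is a Brownian bridge under both laws. Thus the one-block transition kernel of $P_u$, restricted to good blocks, is at most $e^{C_1L}$ times that of $Q_u$. Multiplying over the blocks gives (13). ■

**Remark 5** *The algorithm may also be shown $r_k$ and the gradient of one other loss function of the residuals, such as the Huber loss. That gradient is a combination of $h$ and $X^Tq$, where $q$ is a unit vector orthogonal to $r$. Given $r$, the vector $X^Tq$ is independent of $h$ and has law $\mathcal N(0,I-vv^T/\ell)$. Its density is at most $e^{\Lambda/2}$ times the standard one, and the direction of $r$ is uniform. Treating both as part of the seed under $Q_u$ changes only $C_1$. The results below therefore apply to these competitors too.*

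The weight is held fixed during a block, so it lags behind $m_t$. The averaging in (9) limits the total cost of this lag to $\Lambda$ blocks.

**Lemma 6** *For a calibrated record of the preferential algorithm, with $T$ defined from its path by (10),*

$$T(t_k)\ge(1-\delta)\,b\,(k-\Lambda)\qquad\text{for all }k\le K.$$

**Proof** Write $\ell_j=\ell_u(w_j)$. By Jensen's inequality, (12) and $x\ge1+\log x$,

$$T(t_{j+1})-T(t_j)\ge s_j\ell_{j+1}\ge(1-\delta)b\,\frac{\ell_{j+1}}{\ell_j}\ge(1-\delta)b\Big(1+\log\frac{\ell_{j+1}}{\ell_j}\Big).$$

Sum over $j<k$ and use $\log(\ell_k/\ell_0)\ge-\Lambda$. ■

## 5. Two Properties of the Posterior Mean

In this section two estimates for the Gaussian channel are proved. Their failure probabilities are small enough to survive the factor $e^{C_1KL}$ in (13).

Under $Q_u$ put

$$Z_t:=\int e^{\langle B_t,w-u\rangle-t\|w-u\|^2/2}\,\pi(dw),\qquad M_t:=\int_0^t\langle m_\tau-u,dB_\tau\rangle .$$

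The quadratic variation of $M$ is $A(t):=T(t)-\sigma^2t$. After normalization, the integrand of $Z_t$ is the density of $\pi_{\theta_t,t}$ with respect to $\pi$. Hence $dZ_t=Z_t\,dM_t$, and

$$-2\log Z_t=A(t)-2M_t,\qquad EZ_t=1,\qquad -2E\log Z_t=H_u(t)-\sigma^2t. \tag{17}$$

### 5.1 Concentration of the Cumulative Error

As a function of $B_t$, $\log Z_t$ can have a Lipschitz constant too large for the usual concentration inequality to be useful. We use its convexity instead. The reduction to one dimension in the next proof follows Paouris and Valettas (2018).

**Lemma 7** *Let $g\sim\mathcal N(0,I_N)$, and let $\psi:\mathbb R^N\to\mathbb R$ be convex with $Ee^{\psi(g)}\le1$. Put $\mu=-E\psi(g)\ge0$. For every $x\ge1$, with probability at least $1-2e^{-x}$,*

$$|\psi(g)+\mu|\le C(\sqrt{\mu x}+x).$$

**Proof** Let $\Phi$ be the standard normal distribution function and define

$$\varphi(z):=\inf\{y:\Pr(\psi(g)\le y)\ge\Phi(z)\}.$$

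Then $\varphi$ is nondecreasing, and $\psi(g)$ has the law of $\varphi(\xi)$ for a standard normal $\xi$.

The set $D_z=\{\psi\le\varphi(z)\}$ is convex and has Gaussian measure at least $\Phi(z)$. On $(1-\alpha)D_z+\alpha D_{z'}$ one has $\psi\le(1-\alpha)\varphi(z)+\alpha\varphi(z')$. By (A2) this set has measure at least $\Phi((1-\alpha)z+\alpha z')$. Hence $\varphi$ is convex.

Let $p_z\ge0$ be the right derivative of $\varphi$ at $z$. Since $\varphi(\xi)\ge\varphi(z)+p_z(\xi-z)$ and $Ee^{\varphi(\xi)}\le1$,

$$\varphi(z)-p_zz+p_z^2/2\le0 .$$

Put $a=-\varphi(0)$. Taking $z=0$ gives $a\ge0$ and $p_0\le\sqrt{2a}$, so $p_z\le\sqrt{2a}$ for $z\le0$. For $z\ge0$, the bound $\varphi(z)\ge-a$ gives $p_z\le2z+\sqrt{2a}$. Integration yields

$$|\varphi(z)+a|\le\sqrt{2a}\,|z|+z^2 .$$

Taking expectations gives $|a-\mu|\le\sqrt{2a}+1$, and so $a\le2\mu+4$. The claim follows on the event $|\xi|\le\sqrt{2x}$. ■

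**Lemma 8** *For every prior $\pi$ and every $u\in W$, with $Q_u$-probability at least $1-6ne^{-\delta^2n}$,*

$$|T(t)-H_u(t)|\le C_2\delta\,\big(n+H_u(t)\big)\qquad\text{for all }t\ge0. \tag{18}$$

**Proof** Apply (A3) to $M$ with $\alpha=\pm\delta$. Except with probability $2e^{-\delta^2n}$,

$$2|M_t|\le\delta A(t)+2\delta n\qquad\text{for all }t.$$

Now let $t=H_u^{-1}(j)$ for an integer $j\ge0$. The variable $\log Z_t$ is a convex function of a standard Gaussian vector. By (17), Lemma 7 applies with $\mu\le j/2$. Taking $x=\delta^2(n+j)$ gives

$$\big|-2\log Z_t-(j-\sigma^2t)\big|\le C\delta(n+j).$$

The failure probabilities sum over $j$ to at most $4\delta^{-2}e^{-\delta^2n}\le4ne^{-\delta^2n}$.

Together with (17), these bounds give $|T(t)-j|\le\delta T(t)+C\delta(n+j)$. Since $\delta\le1/2$, it follows that $|T(t)-j|\le C\delta(n+j)$. Both $T$ and $H_u$ are increasing and $\delta n\ge1$, so the bound extends to all $t$. ■

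### 5.2 Comparison with an Arbitrary Algorithm

Let $Q$ be the joint law obtained by drawing $u$ from $\pi$ and then using $Q_u$. For a gradient algorithm with $K$ blocks define

$$a_t:=w_k\quad(t_k\le t<t_{k+1},\ k<K),\qquad a_t:=\hat w\quad(t\ge t_K).$$

The next lemma is a version of the no-hypercompression inequality of Barron (1985), applied on all intervals at once.

**Lemma 9** *With $Q$-probability at least $1-4e^{L-\delta^2n}$, for all $0\le t'\le n/\sigma^2$ and all $t\ge t'$,*

$$(1-\delta)\big(T(t)-T(t')\big)\le(1+\delta)\int_{t'}^t\ell_u(a_\tau)\,d\tau+7\delta n. \tag{19}$$

**Proof** Let $\mathcal F_t$ be generated by $\omega$, all the step sizes, and the path up to time $t$. The process $a_t$ is bounded and adapted to it. By (A4), $\tilde B_t=\theta_t-\int_0^tm_\tau d\tau$ is an $\mathcal F_t$-Brownian motion under $Q$.

First fix $t'$. With all integrals over $[t',t]$, put

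$$U=\int\|m-u\|^2d\tau,\qquad V=\int\|a-u\|^2d\tau,\qquad Y=\int\langle a-m,dB\rangle .$$

Since $d\tilde B=dB+(u-m)d\tau$,

$$\int\langle a-m,d\tilde B\rangle-\frac12\int\|a-m\|^2d\tau=Y+\frac{U-V}2 .$$

By (A3), the left side is at most $\delta^2n$ for all $t\ge t'$, except with probability $e^{-\delta^2n}$.

Conditionally on $u$, the process $Y$ is a martingale with quadratic variation at most $2(U+V)$. Apply (A3) with $\alpha=-\delta/2$. With the same failure probability,

$$-2Y\le\delta(U+V)+4\delta n\qquad\text{for all }t\ge t'.$$

The two bounds give $(1-\delta)U\le(1+\delta)V+6\delta n$. Adding the terms in $\sigma^2$ gives (19) for this $t'$, with $6$ in place of $7$.

Take a union bound over the points $t'=j\sigma^{-2}e^{-\Lambda}$ with $0\le j\le\lceil e^L\rceil$. There are at most $2e^L$ of them, and the last is at least $n/\sigma^2$. By (2), $T$ increases by at most $1\le\delta n$ between consecutive points. Rounding a general $t'$ up to the next point completes the proof. ■

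## 6. Comparing the Performance of Gradient Algorithms

In this section the curve (11) is shown to be both attained and optimal. The comparison is global: it concerns the final error of a complete run.

**Theorem 10** *Consider the learning problem of Section 2, with $n$ in range. Let $\pi$ be any prior on $W$.*

*(a) For all $u$ outside a set of prior probability at most $e^{-c\epsilon^4n}$,*

$$R(\mathcal P_{\pi,n},u)\le(1+\epsilon)\,\lambda_\pi(u,n).$$

*(b) Let $\mathcal A$ be any gradient algorithm using at most $(1-\epsilon)n$ examples. For all $u$ outside a set of prior probability at most $e^{-c\epsilon^4n}$,*

$$R(\mathcal A,u)\ge(1-\epsilon)\,\lambda_\pi(u,n).$$

**Proof** Write $\lambda=\lambda_\pi(u,n)$, $t'=H_u^{-1}(n)$ and $t''=H_u^{-1}((1+\epsilon)n)$. Then $\lambda=\epsilon n/(t''-t')$ and $t'\le n/\sigma^2$. Both algorithms have $K\le2n/b$ blocks.

We first work under $Q$. Suppose that the record is calibrated and that (18) and (19) hold. By (12), $\int_0^{t_k}\ell_u(a_\tau)d\tau\le(1+\delta)bk$. Applying (19) on $[0,t_k]$, and then (18), gives

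$$T(t_k)\le bk+C\delta n,\qquad |T(t_k)-H_u(t_k)|\le C\delta n\qquad(k\le K). \tag{20}$$

*The preferential algorithm.* Lemma 6 and $b\Lambda\le\delta n$ give a matching lower bound on $T(t_k)$. Hence both $T(t_k)$ and $H_u(t_k)$ lie within $C\delta n$ of $bk$. For $c_0$ small, the choice of $k_1$ and $k_2$ then gives $t_{k_1}\le t'$ and $t_{k_2}\ge t''$. It also gives

$$T(t_{k_2})-T(t_{k_1})\le(\epsilon+\epsilon^2/4)n+2b+C\delta n\le(1+\epsilon/2)\,\epsilon n .$$

By Jensen's inequality,

$$\ell_u(\bar w_{k_1,k_2})\le\frac{T(t_{k_2})-T(t_{k_1})}{t_{k_2}-t_{k_1}}\le(1+\epsilon/2)\lambda. \tag{21}$$

*The algorithm $\mathcal A$.* Since $bK\le(1-\epsilon)n$, (20) gives $H_u(t_K)\le n$, that is $t_K\le t'$. Thus $a_t=\hat w$ throughout $[t',t'']$. By (18), $T(t'')-T(t')\ge\epsilon n-C\delta n$. Applying (19) on $[t',t'']$ gives $\ell_u(\hat w)(t''-t')\ge\epsilon n-C\delta n$. For $c_0$ small this yields

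$$\ell_u(\hat w)\ge(1-\epsilon/2)\lambda. \tag{22}$$

*Return to the true law.* In either case, let $S_u$ be the set of records that are calibrated for $u$ but violate the relevant conclusion, (21) or (22). Since $\lambda$ is deterministic given $u$, membership of $S_u$ depends only on $u$ and the record. Lemmas 8 and 9 give

$$\int Q_u(\mathcal T\in S_u)\,\pi(du)\le10e^{L-\delta^2n}.$$

By Markov's inequality, $Q_u(\mathcal T\in S_u)\le10e^{L-\delta^2n/2}$ outside a set of targets of prior probability at most $e^{-\delta^2n/2}=e^{-c\epsilon^4n}$.

For the remaining targets, Lemma 4 bounds the $P_u$-probability that the conclusion fails by

$$e^{-2L}+10\exp\Big(\frac{2C_1nL}{b}+L-\frac{\delta^2n}2\Big)\le e^{-L},$$

where the last step uses (5).

In case (a), (2) now bounds the risk by $(1+\epsilon/2)\lambda+\sigma^2/n$. In case (b) the risk is at least $(1-1/n)(1-\epsilon/2)\lambda$. Since $\lambda\ge\sigma^2$ and $1/n\le\epsilon/2$, both claims follow. ■

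**Corollary 11** *With $\pi$ and $\mathcal A$ as in Theorem 10,*

$$R(\mathcal P_{\pi,n},u)\le(1+3\epsilon)\,R(\mathcal A,u) \tag{23}$$

*outside a set of prior probability at most $2e^{-c\epsilon^4n}$. Moreover*

$$\int R(\mathcal P_{\pi,n},u)\,\pi(du)\le(1+4\epsilon)\int R(\mathcal A,u)\,\pi(du).$$

**Proof** The first claim follows from $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$. The exceptional set has probability at most $e^{-L}$, so by (2) it contributes at most $\sigma^2/n\le\epsilon\sigma^2$ to the average risk. Every risk is at least $\sigma^2$. ■

## 7. Every Gradient Algorithm Has a Prior

In this section no prior is given. The algorithms are given instead, and a prior is found for which the exceptional set in (23) is empty. The topological step is modelled on the construction of a neutral measure by Levin (1976).

**Theorem 12** *Consider the learning problem of Section 2, with $\epsilon$ and $b$ fixed, and let $\Omega\subseteq W$ be nonempty and compact. For each $n$ in range let $\mathfrak A_n$ be a family of at most $e^{c\epsilon^4n/2}$ gradient algorithms, each using at most $(1-\epsilon)n$ examples. Then there is a single prior $\pi$ on $\Omega$ such that*

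$$R(\mathcal P_{\pi,n},u)\le(1+3\epsilon)\,R(\mathcal A,u)$$

*for every $u\in\Omega$, every $n$ in range and every $\mathcal A\in\mathfrak A_n$.*

**Proof** The set $\Pi$ of priors on $\Omega$ is compact and metrizable in the weak topology. For $u\in\Omega$ let $\Pi_u$ be the set of priors that satisfy all the required inequalities at $u$. We must show that these sets have a common point.

Each $\Pi_u$ is closed. To see this, let $\pi_i\to\pi$ and run the corresponding algorithms on the same data and bridges. The function $f_\pi(\theta,t)$ is bounded and jointly continuous in $(\pi,\theta,t)$. Almost surely every loss in the run with $\pi$ is positive. Induction on $k$ in (7)–(9) shows that the outputs converge almost surely. By bounded convergence, $R(\mathcal P_{\pi_i,n},u)\to R(\mathcal P_{\pi,n},u)$.

By Corollary 11 and $c\epsilon^4n\ge4\log n$, every prior satisfies

$$\pi\{u:\pi\notin\Pi_u\}\le\sum_{n\text{ in range}}2e^{-c\epsilon^4n/2}\le\sum_{n\ge3}\frac2{n^2}<1. \tag{24}$$

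Take distinct $u_1,\dots,u_p\in\Omega$. The priors supported on these points form a simplex. By (24), each such prior belongs to $\Pi_{u_i}$ for some $u_i$ in its support. This is the hypothesis of (A5), so $\Pi_{u_1}\cap\dots\cap\Pi_{u_p}$ is nonempty. Compactness of $\Pi$ gives a point common to all the $\Pi_u$. ■

The families may contain different metrics, parametrizations, initializations and step size schedules. One prior does nearly as well as the best member, even when that member is chosen with knowledge of the target.

Taking suprema over $u$ gives a further consequence. For every compact class of targets, some preferential algorithm is minimax among gradient algorithms, up to the same factors. The proof does not construct the prior.

## 8. Performance at an Arbitrary Target

In this section a guarantee is given that holds whether or not the target is typical of the prior. Write $\mathrm D(\rho\|\pi)$ for relative entropy.

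**Theorem 13** *Consider the learning problem of Section 2, with $n=Kb$ in range. Let $\pi$ and $\rho$ be distributions on $W$, and let $u\in W$. Put*

$$V=\int\|w-u\|^2\rho(dw),\qquad d=(2+\epsilon)\,\mathrm D(\rho\|\pi)+\frac{C_0nL}{\epsilon b}.$$

*If $d<n$, the preferential algorithm of $\pi$ satisfies*

$$\ell_u(\bar w_{0,K})\le\frac{\sigma^2+(1+\epsilon)V}{1-d/n} \tag{25}$$

*with $P_u$-probability at least $1-e^{-L}$.*

**Proof** Work first under $Q_u$. Put $z=\int(w-u)\rho(dw)$, so that $\|z\|^2\le V$. Jensen's inequality gives

$$\log Z_t\ge\langle B_t,z\rangle-tV/2-\mathrm D(\rho\|\pi).$$

By (17), $A(t)\le2\mathrm D(\rho\|\pi)+tV+2Y_t$, where $Y_t=M_t-\langle B_t,z\rangle$. The quadratic variation of $Y$ is at most $2(A(t)+tV)$.

Let $\gamma=\epsilon/8$ and $x=(C_1K+2)L$, and apply (A3) with $\alpha=\gamma/2$. Except with probability $e^{-x}$, one has $2Y_t\le\gamma(A(t)+tV)+4x/\gamma$ for all $t$. On this event

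$$T(t_K)\le d'+\big(\sigma^2+(1+\epsilon)V\big)t_K,\qquad d':=\frac{2\mathrm D(\rho\|\pi)+4x/\gamma}{1-\gamma}. \tag{26}$$

For fixed $u$, inequality (26) is a property of the record. By Lemma 4, with $P_u$-probability at least $1-2e^{-2L}\ge1-e^{-L}$ the record is calibrated and satisfies (26).

Lemma 6 and (5) then give $T(t_K)\ge(1-\gamma)n$. For $C_0$ large this implies $d'/T(t_K)\le d/n$. Hence (26) yields

$$(1-d/n)\,T(t_K)\le\big(\sigma^2+(1+\epsilon)V\big)t_K .$$

Finally $\ell_u(\bar w_{0,K})\le T(t_K)/t_K$ by Jensen's inequality. ■

By (4), the second term of $d$ is at most $\epsilon^3n$. If $\rho$ is the prior conditioned on a ball $\mathcal B$ centred at $u$, then $\mathrm D(\rho\|\pi)=\log(1/\pi(\mathcal B))$ and $V$ is at most the squared radius. Each nat of prior improbability therefore costs about two examples.

The theorem also gives a comparison with estimators that are not gradient algorithms.

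**Corollary 14** *Let $n=Kb$ be in range. Let $\tilde w\in W$ be any estimator with full access to $p$ examples, where $p\Lambda<(1-\epsilon)n$. There is a prior whose preferential algorithm satisfies*

$$E_u\,\ell_u(\bar w_{0,K})\le\frac{1+2\epsilon}{1-\epsilon-p\Lambda/n}\;E_u\,\ell_u(\tilde w)\qquad\text{for every }u\in W.$$

**Proof** Fix $w^\circ\in W$. Let $\pi$ be the law of $\tilde w$ when its examples are generated with target $w^\circ$ and noise variance $\sigma^2e^\Lambda$. Let $\rho$ be its law under $P_u$. The relative entropy of one true example with respect to one such artificial example is

$$\frac12\Big(\Lambda+\frac{\ell_u(w^\circ)}{\sigma^2e^\Lambda}-1\Big)\le\frac\Lambda2 .$$

By data processing, $\mathrm D(\rho\|\pi)\le p\Lambda/2$. Therefore $d/n\le p\Lambda/n+\epsilon$.

Now apply (25), noting that $\sigma^2+V=E_u\ell_u(\tilde w)$. The failure event contributes at most $\sigma^2/n\le\epsilon\,E_u\ell_u(\tilde w)$ to the expectation. ■

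## 9. Examples

In this section the learning curve is evaluated for three kinds of prior. Let $I(t)$ be the mutual information between $u\sim\pi$ and $tu+B_t$, and let $\mathrm{mmse}(t)$ be the corresponding minimum mean squared error. Averaging (17) over the prior gives

$$\int H_u(t)\,\pi(du)=2I(t)+\sigma^2t. \tag{27}$$

This is the identity $2I'=\mathrm{mmse}$ of Duncan (1970) and Guo et al. (2005). In the limits below $\sigma$ is fixed, $b/\log n\to\infty$ and $b\log n/n\to0$.

### 9.1 Symmetric Priors

Suppose that $\pi$ is invariant under a group of isometries acting transitively on its support. Examples are the uniform distributions on permutation matrices, on sparse sign vectors of a given sparsity, and on unit rank-one tensors.

Then $H_u$ equals (27) at every point of the support. Up to the tolerances of Theorem 10, the optimal curve is given parametrically by

$$\boxed{\,n=2I(t)+\sigma^2t,\qquad \text{risk}=\sigma^2+\mathrm{mmse}(t)\,}.$$

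### 9.2 The Exponentiated Gradient Link

Let $\pi$ be uniform on the $N$ co-ordinate vectors, and let $W$ be the simplex. Then

$$f_\pi^i=\frac{e^{\theta^i}}{\sum_je^{\theta^j}},\qquad G^{-1}=\operatorname{diag}(w)-ww^T.$$

These are the link function and metric of the normalized EG algorithm.

Here $I$ is concave and $I(t)\le\min(t/2,\log N)$. Put $t=2\alpha\log N$. If $\alpha>1$, the largest co-ordinate of $\theta_t$ identifies the target with probability tending to one, so $I(t)\sim\log N$ by Fano's inequality. Concavity then gives, for every $\alpha>0$,

$$\frac{H_u(2\alpha\log N)}{2\log N}\to\min(\alpha,1)+\sigma^2\alpha .$$

By Theorem 10 there is a threshold at

$$n=2(1+\sigma^2)\log N .$$

With any fixed fraction fewer examples, the average risk of every gradient algorithm is at least $1+\sigma^2-o(1)$, which is the risk of ignoring the data. With any fixed fraction more, the risk of the preferential algorithm tends to $\sigma^2$.

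The constant $2$ in Theorem 13 is therefore sharp. Indeed $\sigma^2/(1-2\log N/n)$ equals $1+\sigma^2$ exactly at the threshold, so a smaller constant would contradict the lower bound.

An unrestricted estimator needs only $(2+o(1))\log N/\log(1+\sigma^{-2})$ examples, because it is decoding a random Gaussian code (Shannon, 1948). The ratio of the two sample sizes is asymptotic to $\Lambda$ as $\sigma\to0$. Thus the factor $\Lambda$ in Corollary 14 cannot be removed. Some lower bound on $b$ is also necessary in Theorem 10, since for $b=1$ the loss and gradient reveal the example up to sign.

### 9.3 Product Priors

Let $u=N^{-1/2}(\xi^1,\dots,\xi^N)$, where the $\xi^i$ are independent with a fixed law on $[-1,1]$, and let $W$ be the corresponding cube. Let $e(\alpha)$ be the minimum mean squared error of $\xi^1$ at signal-to-noise ratio $\alpha$.

The function $H_u$ is a sum over co-ordinates. By the law of large numbers,

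$$\frac{H_u(N\alpha)}N\to\nu(\alpha):=\int_0^\alpha\big(\sigma^2+e(z)\big)\,dz$$

in probability. Letting $\epsilon\to0$ after $N\to\infty$, the best average risk with $n\sim\nu(\alpha)N$ examples is $\sigma^2+e(\alpha)$. This recovers the mean-field curve of Bayesian online learning (Rossi et al., 2015).

## 10. Conclusions

For block gradient learning of linear functions from Gaussian data, choosing an algorithm and choosing a prior are nearly the same problem. Every prior has an algorithm that is nearly optimal at all but an exponentially small fraction of its targets, and every algorithm is nearly matched everywhere by the algorithm of some prior. The metric in (6) combines the prior with the accumulated likelihood, a combination that Mahony and Williamson (2001) asked for in their conclusions.

Three limitations remain.

* The sharp comparisons require (4). Algorithms that update after every example, including those of Mahony and Williamson in their original form, are covered only by Corollary 14.
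* The risk includes the noise variance. Theorems 10 and 12 therefore describe the learning transient and do not resolve excess errors below order $\epsilon\sigma^2$.
* The proof of Lemma 4 uses Gaussian data in an essential way.

It would also be of interest to identify the prior of Theorem 12 for particular algorithms, such as the training of a deep linear network.

## Appendix A. Background Results

**(A1) Tail bounds** (Laurent and Massart, 2000). Let $\chi^2$ be chi-squared with $b$ degrees of freedom, let $\zeta$ be standard normal, and let $x>0$. Each of the events $|\chi^2-b|>2\sqrt{bx}+2x$ and $\zeta^2>2x$ has probability at most $2e^{-x}$.

**(A2) Ehrhard's inequality** (Ehrhard, 1983). Let $\gamma_N$ be the standard Gaussian measure. For convex sets $D,D'$ of positive measure and $\alpha\in(0,1)$,

$$\Phi^{-1}\big(\gamma_N((1-\alpha)D+\alpha D')\big)\ge(1-\alpha)\Phi^{-1}(\gamma_N(D))+\alpha\Phi^{-1}(\gamma_N(D')).$$

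**(A3) The exponential martingale inequality.** Let $Y$ be a continuous local martingale starting at zero, with quadratic variation $[Y]$. Let $\alpha\in\mathbb R$ and $x>0$. With probability at least $1-e^{-x}$, one has $\alpha Y_t-\alpha^2[Y]_t/2\le x$ for all $t$. This is the maximal inequality for the nonnegative supermartingale $\exp(\alpha Y-\alpha^2[Y]/2)$.

**(A4) The innovations theorem** (Liptser and Shiryaev, 2001). Let $u\sim\pi$ be bounded and independent of the Brownian motion $B$, and let $\theta_t=tu+B_t$. Let $\mathcal F_t$ be generated by $(\theta_\tau)_{\tau\le t}$ and by variables independent of $(u,B)$. Then $E[u\mid\mathcal F_t]=f_\pi(\theta_t,t)$, and $\theta_t-\int_0^tf_\pi(\theta_\tau,\tau)d\tau$ is an $\mathcal F_t$-Brownian motion.

**(A5) The KKM lemma** (Knaster et al., 1929). Let $F_1,\dots,F_p$ be closed subsets of the simplex of probability vectors in $\mathbb R^p$. Suppose that every vector $q$ in the simplex belongs to $F_i$ for some $i$ with $q^i>0$. Then $\bigcap_iF_i$ is nonempty.
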